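# No Slowdown Near the Weak MVI Threshold: Min-Max Optimization with Reflected Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the cost of nonconvex-nonconcave min-max optimization under the *weak Minty variational inequality* (weak MVI) behaves as its parameter $\rho$ approaches $-1/L$. Existing guarantees diverge in this limit. We show that this loss can be avoided. For an $L$-smooth objective, with optional convex constraints or regularizers for each player, we find an $\varepsilon$-stationary point with $O(1+L^2D^2/\varepsilon^2)$ exact gradient and proximal evaluations for every $\rho>-1/L$, where $D$ is the initial distance to the weak Minty solution. The hidden constant is very large but absolute, and the algorithm needs neither $\rho$ nor $D$. For $-1/L<\rho\le 0$ this order is optimal among deterministic methods in high dimension, and no deterministic method has a $\rho$-independent, dimension-free bound for general Lipschitz operators. At $\rho=-1/L$ the complexity of min-max problems jumps to exponential in the dimension. If proximal steps of a length slightly above $1/L$ exist from every point, the jump does not occur there, and our bound holds for all $\rho\ge-(1+10^{-8})/L$.

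## 1 Introduction

Nonconvex-nonconcave min-max problems arise in adversarial and multi-agent learning. They are intractable without further structure (Daskalakis et al., 2021; Bernasconi et al., 2026). A widely used structure is the weak MVI of Diakonikolas et al. (2021), in which a parameter $\rho<0$ limits how strongly the gradient field may push away from a solution.

Much work has gone into widening the admissible range of $\rho$. Variants of extragradient (Korpelevich, 1976) reached $\rho>-1/(8L)$ (Diakonikolas et al., 2021) and then $\rho>-1/(2L)$ (Pethick et al., 2022). Fan et al. (2024) reached $\rho>-(1-1/e)/L$ by observing that extragradient only needs *some* exploration subroutine that finds a separating halfspace. They proposed $-1/L$ as the limit of tractability and asked for better subroutines.

The whole range $\rho>-1/L$ is now covered, at a cost that grows as the gap $\delta=1+\rho L$ closes. For instance, Alacaoglu et al. (2024, Corollary 3.2) obtain $\widetilde O(\delta^{-3}L^2D^2/\varepsilon^2)$. Such bounds suggest that the problems become gradually harder near the threshold. For min-max problems, we show that the complexity stays the same, up to an absolute constant, on all of $(-1/L,0]$, and then jumps.

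**Our contributions** We work in the projection framework of Fan et al. (2024) and supply a subroutine that uses the fact that the operator comes from an objective function.

1. For $L$-smooth min-max problems with any $\rho>-1/L$, our algorithm needs $O(1+L^2D^2/\varepsilon^2)$ evaluations, with no dependence on $\delta$ or the dimension (Theorem 4.4). The bound extends to $\rho\ge-(1+10^{-8})/L$ under a solvability assumption, which holds on bounded domains and for unconstrained problems with asymptotically linear gradient.

2. Three examples delimit this result. The order $L^2D^2/\varepsilon^2$ is optimal for deterministic methods when $\rho\le0$ (Theorem 5.1). For general operators, the deterministic complexity is unbounded as $\delta\to0$ (Theorem 5.2). Without the solvability assumption, min-max problems with $\rho=-1/L$ require exponentially many queries, even with randomization (Theorem 5.3).

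These are statements about complexity. Our unoptimized constant is about $10^{18}$, and we make no claim of practical speed.

**Related work** Pethick et al. (2025) remove the logarithmic factor from the rate for $\rho>-1/L$, and show that this range is tight for the relaxed proximal point method. Bi (2026) proves that optimistic gradient covers the same range without constraints, with a bound that again scales as $\delta^{-3}$. These analyses apply to general Lipschitz operators, so by Theorem 5.2 they cannot be made uniform in $\delta$. Ellipsoid methods for Minty-type problems (Anagnostides et al., 2025) have dimension-dependent cost.

Shugart & Altschuler (2025) show that convex-concave quadratic problems are solved faster, by a constant factor, when the two players are treated asymmetrically. Our separation between min-max problems and general operators is unbounded. Hamiltonian methods (Balduzzi et al., 2018) use the transposed Jacobian, and our reflected probes play a related role without second derivatives.

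Several ingredients are classical. Projection onto a halfspace generated by an inexact proximal step is due to Solodov & Svaiter (1999). Lemma 3.1 is an elementary form of the correspondence between saddle functions and convex functions (Rockafellar, 1970). Example 1 adapts the chain of Carmon et al. (2020), and Example 2 uses the signed cyclic shift familiar from fixed-point lower bounds (Park & Ryu, 2022). The main new ingredient is the doubling argument of Section 4.

## 2 Preliminaries

We consider
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ f(x,y)+h_1(x)-h_2(y),\tag{2.1}$$
where $f$ is continuously differentiable and $h_1,h_2$ are proper, closed and convex. Write $z=(x,y)\in\mathbb R^d$, $h(z)=h_1(x)+h_2(y)$, and
$$J(x,y)=(x,-y),\qquad F=J\nabla f,\qquad T=F+\partial h .$$
A *graph point* is a pair $\omega=(z,v)$ with $v\in Tz$. It is an *$\varepsilon$-solution* if $\|v\|\le\varepsilon$. When $h=0$ this means $\|Fz\|\le\varepsilon$. Throughout, we fix
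$$\mu=10^{-4}.$$

**Assumption 1.** (*Lipschitz continuity*). $\|Fz-Fz'\|\le L\|z-z'\|$ for all $z,z'\in\mathbb R^d$.

**Assumption 2.** (*Weak MVI*). There is $z^*$ with $0\in Tz^*$ such that every graph point satisfies
$$\langle v,z-z^*\rangle\ge\rho\|v\|^2.\tag{2.2}$$

To reach $\rho\le-1/L$ we use one more assumption.

**Assumption 3.** (*Solvability*). The operator $T+(1-\mu)L\,\mathrm{id}$ is onto.

It says that a proximal step with stepsize $1/((1-\mu)L)$ exists from every point. The step need not be unique, and our algorithm never computes it.

**Lemma 2.1.** *Under Assumptions 1 and 2, each of the following implies Assumption 3:*

*(i) $\rho>-1/L$;*

*(ii) the domain of $h$ is bounded;*

*(iii) $h=0$, $\rho\ge-(1+\mu^2)/L$, and $Fz=Bz+o(\|z\|)$ as $\|z\|\to\infty$ for some matrix $B$.*

Dividing (2.1) by $L$ replaces $(L,\rho,\varepsilon)$ by $(1,\rho L,\varepsilon/L)$. **From here through Section 4 we take $L=1$**, except in the statement of Theorem 4.4.

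### 2.1 Preliminary algorithms

Let $z^k$ be the current iterate and let $b\in\mathbb R^d$ be a target. A *probe* approximately solves $b\in Tz+(1+\mu)(z-z^k)$ by a fixed number of forward-backward steps. With $\gamma=1/(1+\mu)$, $n=2\cdot10^5$ and a starting point $u_0$, it computes
$$\begin{aligned}u_{t+1}&=\operatorname{prox}_{\gamma h}\big(z^k+\gamma(b-Fu_t)\big),\qquad t=0,\dots,n-1,\\ z&=u_n,\qquad v=b-(1+\mu)(u_n-z^k)+Fu_n-Fu_{n-1}.\end{aligned}\tag{2.3}$$
The optimality condition of the last proximal step gives $v\in Tz$ exactly. We write $(z,v)=\mathrm{Probe}(b;u_0)$.

### 2.2 Preliminary definitions

**Definition 2.2.** (*Signed distance*, after Fan et al., 2024). Let $\sigma=-(1+\mu^2)$. For a graph point $\omega$ with $v\ne0$, the signed distance from $z^k$ to the halfspace $\{u:\langle v,z-u\rangle\ge\sigma\|v\|^2\}$ is
$$\Delta(\omega)=\frac{\sigma\|v\|^2-\langle v,z-z^k\rangle}{\|v\|}.$$
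We set $\Delta(\omega)=0$ if $v=0$.

If $\rho\ge\sigma$, then (2.2) gives $\langle v,z^k-z^*\rangle\ge\Delta(\omega)\|v\|$. Hence
$$\Delta(\omega)\le\|z^k-z^*\|.\tag{2.4}$$
When $\Delta(\omega)>0$, expanding the square shows that the projection $z^{k+1}=z^k-\Delta(\omega)v/\|v\|$ satisfies
$$\|z^{k+1}-z^*\|^2\le\|z^k-z^*\|^2-\Delta(\omega)^2.\tag{2.5}$$

## 3 Saddle structure in the projection framework

By (2.5), it suffices to find a graph point with $\Delta$ of order $\varepsilon$ at a constant amortized cost. An ordinary proximal step cannot do this. With stepsize $\eta<1$ it has $z-z^k=-\eta v$, so $\Delta=(\eta+\sigma)\|v\|\le0$. Longer proximal steps are themselves nonconvex-nonconcave problems.

We describe graph points in coordinates adapted to this difficulty. Fix $z^k$, write $s=z-z^k$, and define
$$w=v+(1+\mu)s,\qquad g=J\big(v+(1-\mu)s\big),\qquad p=\frac{w+g}2,\qquad q=\frac{w-g}2.\tag{3.1}$$
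A probe lets us prescribe $w$ approximately. Assumption 3 says that $g$ takes every value. The *defect* of $\omega$ is
$$\nu=\langle p,q\rangle=\tfrac14\big(\|w\|^2-\|g\|^2\big).$$
The quantities belonging to a graph point $\omega_i$ carry the subscript $i$.

**Lemma 3.1.** *Under Assumption 1, any graph points $\omega_1,\dots,\omega_m$, with $\omega_{m+1}=\omega_1$, satisfy*
$$\sum_{i=1}^m\langle p_i,q_{i+1}\rangle\le\sum_{i=1}^m\nu_i.\tag{3.2}$$

For $m=2$ this is monotonicity of $T+\mathrm{id}$, which holds for every $1$-Lipschitz $F$. It makes the map $w\mapsto g$ nonexpansive. The case $m=3$ is our only use of the objective function.

The next lemma says that where separation fails, this nonexpansive map can hardly decrease the norm.

**Lemma 3.2.** *Let $R>0$. If a graph point satisfies $\Delta(\omega)\le\mu R$ and $\min\{\|w\|,\|g\|\}\le1.02R$, then $\nu\le4\mu R^2$.*

## 4 Reflected exploration

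### 4.1 Barriers

**Definition 4.1.** A graph point is *$R$-quiet* if $\|w\|\le1.02R$ and $\nu\le4\mu R^2$. A vector $e\neq0$ is a *barrier* if every $\|e\|$-quiet graph point satisfies
$$\langle g,e\rangle\ge-0.09\|e\|^2 .$$

A barrier prevents quiet points from attaining $g=-e$. At a large enough scale, the weak MVI forces any point with $g=-e$ to be quiet. This limits the size of barriers.

**Lemma 4.2.** *Let Assumptions 1–3 hold with $\rho\ge\sigma$. Then every barrier satisfies $\mu\|e\|<\|z^k-z^*\|$.*

Our subroutine turns each failure to separate into a barrier at least twice as long as the previous one. An idealized picture, which the proofs do not use, explains how.

Suppose that $w\mapsto g$ is the reflection through a closed convex cone, so that $p$ and $q$ are the projections of $w$ onto the cone and its polar. Then $g(p)=p$ and $g(q)=-q$. Suppose also that $\langle g,e\rangle\ge0$ everywhere. Testing this inequality at $q(e)$ forces $q(e)=0$, and testing it at $p(-e)$ forces $p(-e)=0$. Thus $g(e)=g(-e)=e$, and the map folds like an absolute value. A fold of a norm-preserving nonexpansive map in turn confines its range to the halfspace with normal $g(e)+g(-e)$, which lets the argument continue at a larger scale.

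### 4.2 The algorithm

---

**Algorithm 1** Extragradient with Reflected Exploration ($L=1$)

**initialize:** $z^0\in\mathbb R^d$ and tolerance $\varepsilon>0$

**repeat** for $k=0,1,\dots$

1. Let $\omega_0=(z_0,v_0)=\mathrm{Probe}(0;z^k)$. If $\|v_0\|\le\varepsilon$, **return** $\omega_0$.
2. Let $e=100\,g_0$.
3. Perform one *round*, consisting of four probes:
$$\omega_1=\mathrm{Probe}(e;z_0),\qquad\omega_2=\mathrm{Probe}(-e;z_0),$$
$$\omega_3=\mathrm{Probe}(q_1;z_0),\qquad\omega_4=\mathrm{Probe}(p_2;z_0).$$
Let $\bar\omega=(\bar z,\bar v)$ be the one with the largest signed distance.
4. If $\Delta(\bar\omega)\le\mu\|e\|$, replace $e$ by $3(g_1+g_2)$ and go to step 3.
5. Update $z^{k+1}=z^k-\Delta(\bar\omega)\,\bar v/\|\bar v\|$.

---

**Lemma 4.3.** *Under Assumption 1, the vector $e$ used in every round is a barrier. Each replacement in step 4 at least doubles $\|e\|$.*

By Lemmas 4.2 and 4.3, every exploration ends. A long exploration is followed by an exponentially long projection step, which pays for it. This gives the main result, stated for general $L$.

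**Theorem 4.4.** *Let problem (2.1) satisfy Assumptions 1 and 2, and let $\|z^0-z^*\|\le D$. Suppose that either*

*(i) $\rho>-1/L$, or*

*(ii) $\rho\ge-(1+10^{-8})/L$ and Assumption 3 holds.*

*Then Algorithm 1, applied to the problem divided by $L$ with tolerance $\varepsilon/L$, yields an $\varepsilon$-solution after at most*
$$C\left(1+\frac{L^2D^2}{\varepsilon^2}\right)$$
*evaluations of $\nabla f$ and at most as many proximal evaluations of $h$. The constant $C$ is absolute, and $C=2\cdot10^{18}$ suffices.*

**Parameter choice and knowledge of $\rho$** The algorithm uses $L$, $\varepsilon$, and the split of the coordinates between the players. It uses no function values and no information about $\rho$ or $D$.

## 5 Examples and lower bounds

In this section $h=0$ and $z^0=0$. A method makes at most $N$ adaptive queries and outputs an arbitrary point $z^{\rm out}$. A query returns $F$, and also $f$ when there is an objective. The objectives in Examples 1 and 3 do not depend on $y$, so they are instances of (2.1) for every $d_y$.

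**Example 1.** (*Chain*). Let $\Psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\Phi(t)=\int_{-\infty}^t\max\{0,\min\{1,1+\tau,2-\tau\}\}\,d\tau$. With the convention $u_0=1$, define on $\mathbb R^m$
$$\hat f(u)=\sum_{i=1}^m\Big[\tfrac12\min\{u_i,0\}^2-\Psi(u_{i-1})\Phi(u_i)\Big].$$

**Theorem 5.1.** *Let $d_x\ge2N+2$. For every deterministic method there is a problem (2.1) satisfying Assumptions 1 and 2 with $\rho=0$ and $\|z^*\|=D$, on which*
$$\|Fz^{\rm out}\|\ge\frac{LD}{34\sqrt{N+1}}.$$

This instance also satisfies (2.2) for every $\rho<0$. So for $\varepsilon\le LD/100$, the dimension-free deterministic complexity is $\Theta(L^2D^2/\varepsilon^2)$, with the same constants for all $\rho\in(-1/L,0]$.

**Example 2.** (*Signed shift*). On $\mathbb R^m$, let $G(u)=(u_m-1,-u_1,\dots,-u_{m-1})$.

**Theorem 5.2.** *Let $N\ge1$ and $d\ge2N+2$. For every deterministic method there is an affine operator $F$, not required to be a saddle gradient, that satisfies Assumptions 1–3 with $\|z^*\|=D$ and*
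$$\rho=-\frac1L\cos\frac{\pi}{N+1},$$
*and on which $\|Fz^{\rm out}\|\ge LD$.*

For $\varepsilon=LD/2$, general operators therefore need $\Omega(\delta^{-1/2})$ queries as $\delta\to0$, while min-max problems need $O(1)$.

**Example 3.** (*Hidden fold*). Let $x=(\xi,t)\in\mathbb R\times\mathbb R^{d_x-1}$ and $[a]_+=\max\{a,0\}$. For a hidden center $\theta\in\mathbb R^{d_x-1}$, define
$$f_\theta(\xi,t)=-\tfrac12\xi^2+\tfrac12[\xi+c(t)]_+^2+\tfrac12[\xi-c(t)]_+^2,\qquad c(t)=1-\Big[1-\frac{\|t-\theta\|^2}{36}\Big]_+^2 .$$

**Theorem 5.3.** *Let $d_x\ge2$. For every randomized method there is a problem (2.1) satisfying Assumptions 1 and 2 with $\rho=-1/L$ and $\|z^*\|\le D$, on which*
$$\Pr\big(\|Fz^{\rm out}\|\le\varepsilon\big)\le(N+1)\Big(\frac{24\,\varepsilon}{LD}\Big)^{d_x-1}.$$

Here $\partial_\xi f_\theta=\max\{|\xi|,c(t)\}$. This is a fold of the kind described in Section 4.1, and it persists at all large scales. Assumption 3 fails because $\partial_\xi f_\theta+(1-\mu)\xi$ is never negative.

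## 6 Conclusion

Under Lipschitz continuity and the weak MVI alone, $-1/L$ is the boundary of tractability for min-max optimization, as Fan et al. (2024) proposed. Approaching it costs only a constant factor: the deterministic complexity is $\Theta(L^2D^2/\varepsilon^2)$ uniformly on $(-1/L,0]$, and it is exponential in the dimension at $-1/L$. Under Assumption 3, the same algorithm passes the threshold by a small absolute margin. We do not know the largest possible margin, or whether the constant can be made small enough for practical use.

## A Technical lemmas

We take $L=1$ except in the proofs for Section 5. For a graph point put $a=s+v$. Splitting (3.1) into its two blocks gives
$$p=(a_x,\ \mu s_y),\qquad q=(\mu s_x,\ a_y),\qquad\nu=\mu\langle s,a\rangle.\tag{A.1}$$
Lemmas A.1 and A.2 use Assumption 1 and Lemma 3.1. The proof of Lemma 3.1 does not depend on them.

**Lemma A.1.** *Any two graph points $\omega,\omega'$ satisfy*
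$$\langle g,g'\rangle\ge\langle w,w'\rangle-2\nu-2\nu',\tag{A.2}$$
$$\mu^2\|z-z'\|^2\le\|p-p'\|^2+\|q-q'\|^2\le\|w-w'\|^2.\tag{A.3}$$

*Proof.* We have $\langle w,w'\rangle-\langle g,g'\rangle=2\langle p,q'\rangle+2\langle p',q\rangle$, so (A.2) is (3.2) with $m=2$. The same inequality reads $\langle p-p',q-q'\rangle\ge0$, which gives the second part of (A.3). The first part follows from (A.1). $\square$

**Lemma A.2.** *The point $\omega_0=\mathrm{Probe}(0;z^k)$ satisfies*
$$\|w_0\|\le\mu\|g_0\|,\qquad\mu\|v_0\|\le\|g_0\|,\qquad\nu_0\le0.\tag{A.4}$$
*For every $b$, the point $\omega=\mathrm{Probe}(b;z_0)$ satisfies*
$$\|w-b\|\le\tfrac\mu2\|b-w_0\|.\tag{A.5}$$

*Proof.* The iteration (2.3) is a $\gamma$-contraction. Its fixed point $\hat z$ belongs to a graph point with $\hat w=b$. Since $\gamma^{n-1}<2.1\cdot10^{-9}<\mu^2/4$, the output satisfies
$$\|w-b\|=\|Fu_n-Fu_{n-1}\|\le2\gamma^{n-1}\|u_0-\hat z\|\le\tfrac{\mu^2}2\|u_0-\hat z\|.$$
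If $u_0=z_0$, then $\mu\|z_0-\hat z\|\le\|w_0-b\|$ by (A.3). This proves (A.5).

If $b=0$ and $u_0=z^k$, then $\|s_0\|\ge(1-\gamma^n)\|z^k-\hat z\|\ge\frac12\|z^k-\hat z\|$. Hence $\|w_0\|\le\mu^2\|s_0\|$, and
$$\|g_0\|=\|w_0-2\mu s_0\|\ge(2\mu-\mu^2)\|s_0\|,\qquad\|v_0\|=\|w_0-(1+\mu)s_0\|\le(1+\mu+\mu^2)\|s_0\|.$$
The first two claims in (A.4) follow, and the first implies the third. $\square$

The last lemma is the standard resisting rotation (Nemirovski & Yudin, 1983; Carmon et al., 2020). Call $G:\mathbb R^m\to\mathbb R^m$ a *zero-chain* if, for each $j\le m$, the condition $u_j=\dots=u_m=0$ implies $G_i(u)=0$ for all $i>j$.

**Lemma A.3.** *Let $G$ be a zero-chain on $\mathbb R^{N+1}$ and let $d'\ge2N+2$. For every deterministic $N$-query method there is $Q\in\mathbb R^{d'\times(N+1)}$ with orthonormal columns such that, on the operator $z\mapsto QG(Q^\top z)$, the last coordinate of $Q^\top z^{\rm out}$ is zero. This remains true if $G=\nabla\hat f$ and the values $\hat f(Q^\top z)$ are also returned.*

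*Proof.* Count the output as query $N+1$. When query $j$ is made, choose column $j$ orthogonal to the earlier columns and to queries $1,\dots,j$. These are at most $2N+1$ conditions. Query $j$ is then orthogonal to columns $j,\dots,N+1$. By the zero-chain property, its answer depends only on columns $1,\dots,j$. All answers are therefore consistent with the final $Q$. $\square$

## B Proofs

***Proof of Lemma 2.1.*** Let $\lambda=1-\mu$, and translate so that $z^*=0$.

*(i)* Choose $\eta\in(0,1)$ with $\eta\ge-\rho$. For each $u$, the map $z\mapsto\operatorname{prox}_{\eta h}(u-\eta Fz)$ is an $\eta$-contraction. Its fixed point $z(u)$ is Lipschitz in $u$, and $v(u)=(u-z(u))/\eta$ lies in $Tz(u)$. By (2.2),
$$\langle v(u),u\rangle\ge(\rho+\eta)\|v(u)\|^2\ge0.$$
The continuous map $H(u)=v(u)+\lambda z(u)=(1-\lambda\eta)v(u)+\lambda u$ thus satisfies $\langle H(u),u\rangle\ge\lambda\|u\|^2$. For any $b$, we have $\langle H(u)-b,u\rangle>0$ on a large sphere. By Brouwer's theorem, $H(u)=b$ has a solution.

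*(ii)* The inclusion $b\in Tz+\lambda z$ is equivalent to $z=\operatorname{prox}_{h/\lambda}((b-Fz)/\lambda)$. The right side is continuous in $z$ and has bounded range, so Brouwer's theorem applies.

*(iii)* Suppose $Bu=-\lambda u$ with $u\ne0$. Applying (2.2) at $tu$ and letting $t\to\infty$ gives $-\lambda\ge\rho\lambda^2$. Then $1\le(1+\mu^2)(1-\mu)$, which is false. So $B+\lambda I$ is invertible. The map $z\mapsto(B+\lambda I)^{-1}(b+Bz-Fz)$ is continuous and is $o(\|z\|)$, so it sends a large ball into itself. A fixed point solves $Fz+\lambda z=b$. $\square$

***Proof of Lemma 3.1.*** Write $z^k=(x^k,y^k)$ and
$$\phi(x,y)=f(x,y)+h_1(x)-h_2(y)+\tfrac12\|x-x^k\|^2-\tfrac12\|y-y^k\|^2 .$$
Since $\nabla f$ is $1$-Lipschitz, $\phi$ is convex in $x$ and concave in $y$ on $\operatorname{dom}h_1\times\operatorname{dom}h_2$, where it is finite. At a graph point, $a_x$ is a subgradient of $\phi(\cdot,y)$ and $a_y$ is a subgradient of $-\phi(x,\cdot)$. Put $\phi_i=\phi(x_i,y_i)$. For any $i,j$,
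$$\phi_i+\langle a_{x,i},\,s_{x,j}-s_{x,i}\rangle\le\phi(x_j,y_i)\le\phi_j-\langle a_{y,j},\,s_{y,i}-s_{y,j}\rangle .$$
By (A.1), this gives
$$\mu^{-1}\langle p_i,q_j\rangle=\langle a_{x,i},s_{x,j}\rangle+\langle s_{y,i},a_{y,j}\rangle\le\phi_j-\phi_i+\langle a_{x,i},s_{x,i}\rangle+\langle a_{y,j},s_{y,j}\rangle .$$
Sum over $i$ with $j=i+1$. The values of $\phi$ cancel, and the right side becomes $\sum_i\langle a_i,s_i\rangle=\mu^{-1}\sum_i\nu_i$. $\square$

***Proof of Lemma 3.2.*** We may assume $\nu>0$. Put
$$S^2=\|a\|^2+\mu^2\|s\|^2=\|p\|^2+\|q\|^2=\|w\|^2-2\nu=\|g\|^2+2\nu .$$
The hypothesis gives $S^2\le1.05R^2+2\nu$. Let $V=\mu\|v\|$. By Cauchy–Schwarz,
$$V\le\mu\|a\|+\mu\|s\|\le\sqrt{1+\mu^2}\,S.$$
Definition 2.2 gives $\Delta\|v\|=-V^2-\langle v,a\rangle$, also when $v=0$. Since $s=a-v$,
$$\frac\nu\mu=\|a\|^2-\langle v,a\rangle=\|a\|^2+V^2+\Delta\|v\|\le S^2+V^2+RV\le3S^2+\tfrac12R^2 .$$
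Hence $\nu\le\mu(3.65R^2+6\nu)$, and so $\nu\le4\mu R^2$. $\square$

***Proof of Lemma 4.2.*** Let $e$ be a barrier, put $R=\|e\|$, and suppose $\mu R\ge\|z^k-z^*\|$. By Assumption 3 there is a graph point with $v+(1-\mu)z=(1-\mu)z^k-Je$, that is, with $g=-e$. By (2.4) it has $\Delta\le\mu R$, so Lemma 3.2 gives $\nu\le4\mu R^2$. Then
$$\|w\|^2=R^2+4\nu\le(1.02R)^2.$$
The point is therefore $R$-quiet. But $\langle g,e\rangle=-R^2$, which contradicts the definition of a barrier. $\square$

***Proof of Lemma 4.3.*** Step 2 is reached only if $\|v_0\|>\varepsilon$, so $g_0\ne0$ by (A.4).

*The first vector is a barrier.* Let $e=100g_0$ and $R=\|e\|$. By (A.4), $\|w_0\|\le10^{-6}R$ and $\nu_0\le0$. For any $R$-quiet point, (A.2) gives
$$\langle g,e\rangle\ge100\big(\langle w,w_0\rangle-2\nu\big)\ge-100\big(1.02\cdot10^{-6}+8\mu\big)R^2\ge-0.09R^2 .$$

For the induction, let $e$ be a barrier with $R=\|e\|\ge100\|g_0\|$, and suppose that $\Delta(\omega_i)\le\mu R$ for $i=1,\dots,4$. We must show that $e^+=3(g_1+g_2)$ is a barrier with $\|e^+\|\ge2R$.

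*The four probes are quiet.* By (A.4),
$$\|w_0\|\le10^{-6}R,\qquad\|p_0\|,\|q_0\|\le0.0051R .$$
By (A.3), every graph point then satisfies $\|p\|,\|q\|\le\|w\|+0.006R$. By (A.5), a probe whose target has norm at most $1.02R$ misses that target by at most $\mu R$.

Apply these two facts to $\omega_1$ and $\omega_2$. This gives $\|q_1\|,\|p_2\|\le1.007R$, so they also apply to $\omega_3$ and $\omega_4$. We obtain
$$\|w_1-e\|,\ \ \|w_2+e\|,\ \ \|w_3-q_1\|,\ \ \|w_4-p_2\|\ \le\ \mu R,\tag{B.1}$$
and $\|w_i\|,\|p_i\|,\|q_i\|\le1.02R$ for $i=1,\dots,4$. By Lemma 3.2, all four points are $R$-quiet.

*The vectors $p_3$ and $q_4$ are short.* Lemma 3.1 for the cycle $(\omega_3,\omega_1,\omega_0)$ reads
$$\langle p_3,q_1\rangle+\langle p_1,q_0\rangle+\langle p_0,q_3\rangle\le\nu_3+\nu_1+\nu_0 .$$
Since $q_3=w_3-p_3$, we have $\langle p_3,q_1\rangle-\nu_3=\|p_3\|^2+\langle p_3,q_1-w_3\rangle$. Using $\nu_1\le4\mu R^2$, $\nu_0\le0$ and (B.1), we get
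$$\|p_3\|^2\le\big(4\mu+1.02\mu+2\cdot1.02\cdot0.0051\big)R^2\le(0.105R)^2.$$
The cycle $(\omega_2,\omega_4,\omega_0)$ gives
$$\langle p_2,q_4\rangle+\langle p_4,q_0\rangle+\langle p_0,q_2\rangle\le\nu_2+\nu_4+\nu_0 .$$
Here $\langle p_2,q_4\rangle-\nu_4=\|q_4\|^2+\langle p_2-w_4,q_4\rangle$, and the same estimates yield $\|q_4\|\le0.105R$.

*The length doubles.* From $g=w-2q=2p-w$ we have the identities
$$g_1=w_1+2g_3-4p_3+2(w_3-q_1),\qquad g_2=-w_2+2g_4+4q_4+2(p_2-w_4).$$
Take inner products with $e$. Since $e$ is a barrier and $\omega_3,\omega_4$ are $R$-quiet, for $i=1,2$ we obtain
$$\langle g_i,e\rangle\ge\big(1-\mu-2\cdot0.09-4\cdot0.105-2\mu\big)R^2>\tfrac13R^2 .$$
Thus $\langle e^+,e\rangle\ge2R^2$, and $R^+:=\|e^+\|\ge2R$.

*The new vector is a barrier.* Let $\omega$ be any $R^+$-quiet point. Add (A.2) for the pairs $(\omega,\omega_1)$ and $(\omega,\omega_2)$. By (B.1), $\|w_1+w_2\|\le2\mu R$. Therefore
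$$\begin{aligned}\langle g,g_1+g_2\rangle&\ge\langle w,w_1+w_2\rangle-4\nu-2\nu_1-2\nu_2\\&\ge-2.04\mu RR^+-16\mu(R^+)^2-16\mu R^2\ \ge\ -22\mu(R^+)^2 .\end{aligned}$$
So $\langle g,e^+\rangle\ge-66\mu(R^+)^2\ge-0.09(R^+)^2$. Since also $R^+\ge100\|g_0\|$, the induction continues. $\square$

***Proof of Theorem 4.4.*** Normalize to $L=1$. By Lemma 2.1, in both cases Assumption 3 holds and $\rho\ge\sigma$.

Consider an iteration $k$ that does not return in step 1. By Lemma 4.3, its successive vectors $e$ are barriers whose lengths at least double. By Lemma 4.2 these lengths are bounded. So the iteration reaches step 5 after a finite number $\ell_k\ge1$ of rounds.

By (A.4), its last round has $\|e\|\ge2^{\ell_k-1}\cdot100\mu\varepsilon$. Hence
$$\Delta(\bar\omega)^2>\mu^2\|e\|^2\ge4^{\ell_k-1}\,10^{-12}\varepsilon^2\ge\ell_k\,10^{-12}\varepsilon^2 .$$
Summing (2.5) gives $\sum_k\ell_k\le10^{12}D^2/\varepsilon^2$. In particular the algorithm returns, and its output is an $\varepsilon$-solution.

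Iteration $k$ makes $1+4\ell_k\le5\ell_k$ probes, and the final iteration makes one. Each probe uses $n+1$ gradient evaluations and $n$ proximal evaluations. The number of evaluations of either kind is therefore at most
$$(n+1)\big(1+5\cdot10^{12}D^2/\varepsilon^2\big).$$
Undoing the normalization replaces $\varepsilon$ by $\varepsilon/L$. $\square$

***Proof of Theorem 5.1.*** Take $m=N+1$ in Example 1. We have
$$\partial_i\hat f(u)=\min\{u_i,0\}-\Psi(u_{i-1})\Phi'(u_i)-\Psi'(u_i)\Phi(u_{i+1}),$$
where the last term is absent for $i=m$. All three terms are nonpositive, and all vanish when $u_i\ge2$. So $u^*=(2,\dots,2)$ is stationary and $\langle\nabla\hat f(u),u-u^*\rangle\ge0$ for all $u$. Since $\Psi(0)=\Psi'(0)=0$, the gradient is a zero-chain.

The gradient is locally Lipschitz. Almost everywhere, $|\Psi|,|\Psi'|,|\Psi''|$ are bounded by $1,\frac32,6$, and $|\Phi|,|\Phi'|,|\Phi''|$ by $2,1,1$. The Hessian is thus tridiagonal, with diagonal entries at most $14$ and off-diagonal entries at most $\frac32$ in absolute value. So $\nabla\hat f$ is $17$-Lipschitz.

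If $u_m=0$, let $i\geq1$ be the first index with $u_i<1$. Then $\Psi(u_{i-1})=1$, and
$$|\partial_i\hat f(u)|\ge\max\{-u_i,0\}+\Phi'(u_i)\ge1.$$

Put $\lambda=D/(2\sqrt m)$ and $f(x,y)=\frac{L\lambda^2}{17}\hat f(Q^\top x/\lambda)$, where $Q$ is given by Lemma A.3 for the rescaled function. This problem satisfies Assumptions 1 and 2 with $\rho=0$ and $z^*=(\lambda Qu^*,0)$, which has norm $D$. At the output, $\|Fz^{\rm out}\|\ge L\lambda/17=LD/(34\sqrt m)$. $\square$

***Proof of Theorem 5.2.*** Take $m=N+1$ in Example 2. Then $G$ is a zero-chain, and $G(u)=-U(u-u^*)$, where $u^*=(0,\dots,0,1)$ and $Uu=(-u_m,u_1,\dots,u_{m-1})$.

The matrix $U$ is orthogonal and $U^m=-I$, so its eigenvalues have real part at most $\cos(\pi/m)$. Hence
$$\|G(u)\|=\|u-u^*\|,\qquad\langle G(u),u-u^*\rangle\ge-\cos(\pi/m)\,\|G(u)\|^2 .$$
In particular, $\|G(u)\|\ge1$ when $u_m=0$.

Let $Fz=LD\,QG(Q^\top z/D)$, with $Q$ from Lemma A.3, and let $z^*=DQu^*$. Assumptions 1 and 2 hold with the stated $\rho$, and $\|Fz^{\rm out}\|\ge LD$. Assumption 3 follows from Lemma 2.1(i), whose proof does not use the saddle structure. $\square$

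***Proof of Theorem 5.3.*** In Example 3 we have $0\le c\le1$ and
$$\nabla c=\tfrac19\Big[1-\frac{\|t-\theta\|^2}{36}\Big]_+(t-\theta).$$
So $\|\nabla c\|\le\frac13$, and $\|\nabla^2c\|\le\frac29$ almost everywhere. Moreover,
$$\partial_\xi f_\theta=\max\{|\xi|,c\},\qquad\nabla_tf_\theta=\big([\xi+c]_+-[\xi-c]_+\big)\nabla c .$$
This gradient is locally Lipschitz. In the regions $\xi<-c$, $|\xi|<c$ and $\xi>c$, the Hessian is almost everywhere equal to, respectively,
$$\begin{pmatrix}-1&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&\nabla c^\top\\\nabla c&(\xi+c)\nabla^2c+\nabla c\nabla c^\top\end{pmatrix},\qquad\begin{pmatrix}1&0\\0&2c\nabla^2c+2\nabla c\nabla c^\top\end{pmatrix}.$$
The middle matrix has norm at most $\frac13+\frac49+\frac19<1$. The lower block of the last one has norm at most $\frac23$. Thus $\nabla f_\theta$ is $1$-Lipschitz.

The point $(0,\theta)$ is stationary. Also $\xi\,\partial_\xi f_\theta\ge-(\partial_\xi f_\theta)^2$ and $\langle\nabla_tf_\theta,t-\theta\rangle\ge0$. So (2.2) holds with $\rho=-1$.

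Outside the cylinder $\|t-\theta\|<6$, the gradient has norm at least $1$. There, $f_\theta$ and its gradient agree with those of the reference function obtained by setting $c\equiv1$.

Now rescale to $L\lambda^2f_{\theta/\lambda}(x/\lambda)$ with $\lambda=2\varepsilon/L$. The gradient is $L$-Lipschitz and $\rho=-1/L$. The cylinder is centered at $\theta$ and has radius $12\varepsilon/L$. Outside it, the gradient has norm at least $2\varepsilon$.

Choose $\theta$ uniformly from a maximal $(24\varepsilon/L)$-separated subset of the ball of radius $D$ in $\mathbb R^{d_x-1}$. Comparing volumes, this set has $M\ge(LD/(24\varepsilon))^{d_x-1}$ elements. The corresponding open cylinders are disjoint.

Fix the random choices of the method and run it on the reference function. Its queries and output meet at most $N+1$ cylinders. For every other $\theta$, the run on the true objective is identical and its output is not an $\varepsilon$-solution. The success probability averaged over $\theta$ is therefore at most $(N+1)/M$, and so the same bound holds for some fixed $\theta$. $\square$
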